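\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sH}{\mathsf{H}}

\title{Linear Speedup without Model Averaging:\\ An Entropy Perspective on Primal-Dual Local Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the primal-dual method GA-MSGD, clients take local stochastic gradient steps and interact only through a dual variable. Their models are never averaged during training. We ask how many communication rounds such a method needs before many clients do better than one, and show that the number is exponential. On strongly convex problems with condition number $\kappa$, beating the single-client error by a factor $S$ takes $\exp(\Omega(\kappa S))$ rounds. This holds on every network, for every schedule of stepsizes, and even for nonlinear dual updates. Conversely, $\exp(O(\kappa S))$ rounds suffice if the dual stepsize grows geometrically. When $A$ of the rounds may average the models, the optimal number of rounds $R$ satisfies $\log R=\Theta(\kappa S/(A+1)+\log(\kappa S))$. When the parameters are the same in every round, with or without Nesterov momentum, the speedup is bounded by an absolute constant however many rounds are used. The exponential bound comes from the fact that a dual update preserves volume, so it cannot remove the entropy injected by gradient noise.
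\end{abstract}

\section{Introduction}

Suppose that $M$ clients want to solve
\begin{equation}\label{objective}
\min_{x\in\R^n}F(x):=\frac1M\sum_{m=1}^MF_m(x),
\end{equation}
where each $F_m$ is $L$-smooth and $\mu$-strongly convex, and client $m$ can sample gradients of $F_m$ with variance $\sigma^2$. With $N$ samples, one client minimizes its own function to accuracy of order $\sigma^2/(\mu N)$. A distributed method that uses $N$ samples per client has \emph{speedup} $S$ if its error is at most $\sigma^2/(\mu NS)$. A speedup of order $M$ is called linear, and it is the statistical reason to collaborate.

Yang, Yildirim and Feng \citep{yang2024} derive local steps from the Lagrangian of \eqref{objective}. Their method, Gradient Ascent Multi-Stochastic Gradient Descent (GA-MSGD), alternates $K$ local SGD steps with one ascent step on the dual variable. Its accelerated version, Acc-GA-MSGD, has nearly optimal communication complexity. The method has an unusual feature: communication changes only the dual variable, and each client continues from its own model. Its sample complexity bound has no factor $1/M$, and its authors observe that local methods with linear speedup typically have an additional primal interpolation step.

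The dual variable does enforce consensus, and the output is an average over all clients. One might therefore expect linear speedup to appear once communication is frequent enough, as it does for other local methods. \emph{Can the dual variable alone deliver a speedup, and in how many rounds?}

\begin{table}[t]
\centering\small
\caption{Communication Rounds for Linear Speedup. The network is complete, $\kappa=L/\mu$, and factors logarithmic in the accuracy are omitted. $^\dagger$The dependence on $\kappa$ is suppressed.}
\label{table:summary}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c}
\hline\hline
\textbf{Algorithms}&\textbf{Averaging}&\textbf{Rounds}&\textbf{Reference}\\
\hline\hline
Minibatch Acc-SGD&every round&$\widetilde O(\sqrt\kappa)$&\citep{woodworth2020minibatch}\\ \hline
LED&every round&$\widetilde O(M)^\dagger$&\citep{alghunaim2024}\\ \hline
(Acc-)GA-MSGD, fixed parameters&never&impossible&Theorem~\ref{thm:fixed}\\ \hline
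GA-MSGD, best schedule&never&$\exp(\Theta(\kappa M))$&Corollary~\ref{cor:tight}\\ \hline
GA-MSGD, best schedule&$A$ times&$(\kappa M)^{\Theta(1)}\exp\big(\Theta(\frac{\kappa M}{A+1})\big)$&Corollary~\ref{cor:tight}\\
\hline\hline
\end{tabular}
\end{table}

\paragraph{Our Contributions.} We answer this question with matching bounds, summarized in Table~\ref{table:summary}.

(A) Lower bounds: A speedup $S$ above an absolute constant requires $\exp(\Omega(\kappa S))$ rounds of GA-MSGD, already in dimension two. The bound allows any deterministic local stepsizes in $[0,1/L]$, any dual stepsizes, and any sequence of networks. If $A$ rounds may also average the models, the exponent is divided by $A+1$. For parameters that do not change between rounds, as in \citep{yang2024}, neither GA-MSGD nor Acc-GA-MSGD has more than a constant speedup.

(B) Upper bounds: On every connected network, GA-MSGD attains speedup $S$ in $\exp(O(\kappa S))$ rounds, up to a factor polynomial in the inverse spectral gap. Only its stepsizes need to be changed. On the complete network, $A$ averaging steps divide the exponent by $A+1$, up to a factor polynomial in $\kappa S$.

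In short, dual updates can replace model averaging, but the number of rounds has to be exponential in the speedup that they provide.

\subsection{Related Work}

\paragraph{Linear speedup:} For fixed $\kappa$, Local SGD with identical clients has linear speedup after $O(M)$ rounds \citep{spiridonoff2021}. With heterogeneous clients, linear speedup is known for SCAFFOLD \citep{karimireddy2020}, Local Exact-Diffusion (LED) \citep{alghunaim2024} and ProxSkip \citep{mishchenko2022,guo2023}. These methods mix the models whenever they communicate.

\paragraph{Lower bounds:} \citet{woodworth2020local} and \citet{glasgow2022} bound the error of constant-stepsize Local SGD from below. They use piecewise quadratic functions that turn local fluctuations into a bias which averaging cannot remove. We borrow this idea. Our function couples a flat direction with a steep one, and the bias satisfies an exact identity for all stepsizes and all dual updates. The stationary bias of SCAFFOLD is studied in \citep{mangold2025,tang2026}. The requirements on the number of rounds in this literature are polynomial, and we know of no earlier exponential one.

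\paragraph{Primal-dual algorithms:} The closest earlier result is due to \citet{towfic2015}. For least-mean-squares problems with a small constant stepsize, they find that the agents of the Arrow--Hurwicz method have the same steady-state error, to first order, as agents that do not cooperate. This concerns individual iterates on quadratics, and it does not exclude linear speedup for the averaged output. Theorem~\ref{thm:fixed} excludes it, non-asymptotically and with local steps and momentum. Theorem~\ref{thm:upper} shows that the conclusion fails for time-varying parameters. Growing dual stepsizes are used for deterministic acceleration in \citep{chambolle2011}, and Lyapunov functions with a primal-dual cross term appear in \citep{qu2019}. We use both devices to damp noise, within a multistage schedule as in \citep{ghadimi2013}.

\paragraph{Entropy methods:} Entropy balances are a known way to limit what feedback control can achieve \citep{touchette2000}. The principle that a volume-preserving map cannot cool a system goes back to Liouville's theorem. We have not seen it applied to communication complexity in optimization.

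\section{Preliminary}

\paragraph{Notation} The rows of $X\in\R^{M\times n}$ are the models $x_m$, and $\bar x$ is their mean. We write $\bar X=\one\bar x^\top$ and $X_\perp=X-\bar X$. A run has $R$ rounds of $K$ local steps, and $N=KR$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $S_0$ is a sufficiently large absolute constant.

\begin{assumption}\label{assum:global}
(1) Each $F_m$ is $L$-smooth and $\mu$-strongly convex. (2) Given the past, the stochastic gradients of the clients are independent and unbiased, with variance at most $\sigma^2$, where $\sigma>0$. (3) The weight matrix $W$ is symmetric, with $-I\preceq W\preceq I$ and $W\one=\one$. Its second largest singular value is $1-p<1$.
\end{assumption}

Let $\cP(D)$ be the set of such problems, in any dimension, whose initial point $x^0$ and minimizer $x^*$ satisfy
\[
\|x^0-x^*\|^2+\frac1{L^2M}\sum_{m=1}^M\|\nabla F_m(x^*)\|^2\le D^2 .
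\]

\begin{algorithm}[t]
\caption{Primal-Dual Local Steps with $A$ Free Rounds}\label{alg:general}
\begin{algorithmic}[1]
\State \textbf{Initialize} $X_0=\one(x^0)^\top$ and $Z=0$
\For{$t=0,1,\dots,R-1$}
 \For{$k=tK,\dots,tK+K-1$}
  \State $X_{k+1}=X_k-\eta_k(g_k+Z)$, where row $m$ of $g_k$ is a stochastic gradient of $F_m$ at $x_{m,k}$
 \EndFor
 \State \emph{Dual round:} $Z\leftarrow Z+\phi_t(X_{(t+1)K})$, where $\one^\top\phi_t\equiv0$; \ \textbf{or}
 \State \emph{Free round:} change $X_{(t+1)K}$ and $Z$ in any way that preserves $\one^\top X_{(t+1)K}$ and $\one^\top Z=0$
\EndFor
\State \textbf{Output:} $\hat x=\sum_{k=0}^Nq_k\bar x_k$
\end{algorithmic}
\end{algorithm}

\begin{definition}
An \emph{$(R,K,A)$-method} is an instance of Algorithm~\ref{alg:general} with at most $A$ free rounds. The stepsizes $\eta_k\in[0,1/L]$, the probability vector $q$, the set of free rounds and all update maps are fixed in advance. A free round may use all past iterates and stochastic gradients. The maps are Borel and have at most linear growth. The method has \emph{speedup $S$ on $\cP(D)$} if $\E F(\hat x)-F^*\le\sigma^2/(\mu NS)$ for every problem in $\cP(D)$.
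\end{definition}

GA-MSGD is the case $A=0$ and $\phi_t(X)=\tau_t(I-W)X$. It is Algorithm~3 of \citep{yang2024} without momentum, after absorbing a factor $M$ into the stepsizes and the dual variable. The choice $W=\one\one^\top/M$ gives its centralized form. General maps $\phi_t$ also cover time-varying networks, multiple gossip steps, clipping and quantization. Acc-GA-MSGD keeps a second dual variable $\zeta$, initially zero, and communicates by
\begin{equation}\label{eq:acc}
\zeta^+=Z+\tau(I-W)X,\qquad Z^+=\zeta^++\beta(\zeta^+-\zeta).
\end{equation}
The main example of a free round is model averaging, $X\leftarrow WX$, together with a dual update. The update \eqref{eq:acc} can also be viewed as a free round.

\section{Lower Bounds}

\begin{assumption}\label{assum:lower}
In this section $\kappa\ge8$, $K\ge M\ge2$, $N\ge\kappa M^2$, and $D^2\ge D_N^2:=2\sigma^2/(\mu^2N)$.
\end{assumption}

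The conditions on $K$, $N$ and $D$ hold once $K$ is large. This is the regime of \citep{yang2024}, where $K$ is inversely proportional to the target accuracy.

\subsection{A Hard Instance}

Write $x=(u,v)\in\R\times\R^d$, and let $a=\sqrt\mu$ and $b=\sqrt{L/8}$. Define
\begin{equation}\label{eq:hard}
f(x)=\frac\mu2\|x\|^2+\frac12\big(au+b\|v\|\big)_+^2+\frac12\big(au-b\|v\|\big)_+^2,\qquad |x|_*=\max\{a|u|,\,b\|v\|\}.
\end{equation}

\begin{lemma}\label{lem:hard}
The function $f$ is $\mu$-strongly convex and $(L/2)$-smooth, and $\min f=f(0)=0$. Moreover,
\[
\partial_uf(x)=2\mu u+\sqrt\mu\,|x|_*,\qquad \|\nabla_vf(x)\|\le\tfrac L2\|v\|.
\]
\end{lemma}

We take $F_m(x)=f(x)+\langle\theta_m,x\rangle$, where $\sum_m\theta_m=0$ and $\frac1M\sum_m\|\theta_m\|^2\le\sigma^2/N$. The noise is additive, Gaussian and independent across steps, clients and coordinates. Its variance is $\sigma^2/2$ in $u$ and $\sigma^2/(2d)$ in each coordinate of $v$. The initial point is $x^0=(-\sigma/(\mu\sqrt N),0)$. This problem belongs to $\cP(D_N)$, and $F=f$.

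The dual variables sum to zero, so they cancel from the motion of $\bar u$. By Lemma~\ref{lem:hard}, every client then pushes $\bar u$ in the same direction, with a force proportional to its own distance $|x_m|_*$ from the solution. Hence the averaged model can only be accurate if the individual models are.

\subsection{Lower Bound for GA-MSGD}

\begin{theorem}[Round Complexity]\label{thm:lower}
Under Assumptions~\ref{assum:global} and \ref{assum:lower}, if an $(R,K,A)$-method has speedup $S\ge S_0$ on $\cP(D)$, then $S\le CM$ and
\[
R\ \ge\ \max\left\{\exp\left(\frac{c\,\kappa S}{A+1}\right),\ c\,\kappa S\right\}.
\]
The proof uses only problems of dimension two.
\end{theorem}

We outline the argument, and give the proof in Appendix~\ref{app:lower}. A dual round is a shear of the pair $(X,Z)$, so it preserves their joint differential entropy. Consider a stretch of steps whose stepsizes sum to $1/\mu$. The local gradients remove $O(\kappa)$ nats per client in this stretch. Noise adds entropy faster when the models are more concentrated, and at speedup $S$ it adds $\Omega(\kappa S)$ nats per client. The surplus has to accumulate in the dual variable. But the dual variable acts throughout a round, so it throws the models off if it is too large. This limits the storage to $O(\log R)$ nats per client, and only a free round can empty it.

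For convex objectives, no number of dual rounds is enough.

\begin{corollary}[Convex Objectives]\label{cor:convex}
Fix $L,D,\sigma$ and $M\ge2$, and let $N$ be large enough. Consider an $(R,K,A)$-method with $K\ge M$ and $(A+1)\log N\le LD\sqrt N/\sigma$, which includes every method with $A=0$. On some convex $L$-smooth problem that satisfies the inequality defining $\cP(D)$, its error is at least the single-client rate $c\,\sigma D/\sqrt N$.
\end{corollary}

\paragraph{Comparison with LED} In \citep{yang2024}, LED is identified with GA-MSGD. The original LED \citep[Algorithm~1]{alghunaim2024} also contains the step $X\leftarrow WX$, and Theorem~\ref{thm:lower} shows that this step matters. For fixed $\kappa$ and $p$, linear speedup takes $\widetilde O(M)$ rounds with it and $\exp(\Omega(M))$ rounds without it.

\subsection{Lower Bound for Acc-GA-MSGD}

In \citep{yang2024}, the local stepsize depends only on the position of the step within its round, and $\tau$ and $\beta$ are constant. Then more rounds do not help at all.

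\begin{theorem}[Fixed Parameters]\label{thm:fixed}
Under Assumptions~\ref{assum:global} and \ref{assum:lower}, run Algorithm~\ref{alg:general} with the update \eqref{eq:acc}, for any $\tau\ge0$ and $\beta\in[0,1]$, and with any stepsizes satisfying $\eta_{k+K}=\eta_k\in[0,1/L]$. There is a problem in $\cP(D)$ of dimension $O(\log(MR))$, with $F_1=\dots=F_M$, on which
\[
\E F(\hat x)-F^*\ \ge\ \frac{c\,\sigma^2}{\mu N}.
\]
\end{theorem}

\begin{remark}
The absence of a factor $1/M$ from the sample complexity of Acc-GA-MSGD in \citep{yang2024} is therefore a property of the algorithm. It persists with identical clients and a complete network.
\end{remark}

\section{Upper Bounds}

\subsection{A Primal-Dual Algorithm}

The proof of Theorem~\ref{thm:lower} suggests how to obtain a speedup: move entropy from the models into the dual variable at a steady rate. Let $U=\sqrt{I-W}$, and write the error of the dual variable as $\omega UY$ for a scalar $\omega$. Suppose that the local stepsizes in a round sum to $T$, that the dual stepsize is $T\omega^2$, and that $\omega$ is multiplied by $e^{\rho T}$ after each round. For small $T$, the iterates follow
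\begin{equation}\label{eq:ode}
\dot X=-G(X)-\omega UY,\qquad \dot Y=\omega UX-\rho Y,
\end{equation}
where $G(X)$ has rows $\nabla F_m(x_m)-\nabla F_m(x^*)$. The growth of $\omega$ acts as friction on $Y$. The fast rotation passes this friction on to the disagreement $X_\perp$, and the mean is not slowed down. Algorithm~\ref{alg:cooled} raises $\rho$ to $(S-1)L$ in stages. If averaging is available, it is used to estimate the dual variable afresh, after which $\omega$ can be lowered again.

\begin{algorithm}[t]
\caption{Cooled GA-MSGD}\label{alg:cooled}
\begin{algorithmic}[1]
\State \textbf{Input:} target $S$, and the parameters $B,\omega_0,\bar\omega,J,R_0,\dots,R_{J-1}$ of \eqref{eq:params}
\State \textbf{Initialize} $X=\one(x^0)^\top$, $Z=0$, $\omega=\omega_0$
\For{$i=J-1,\dots,1,0$}
 \State $s=\max\{1,2^{-i}S\}$, \ $T=B/(\mu R_i)$, \ $\eta=T/K$
 \For{$t=1,\dots,R_i$}
  \State take $K$ local steps $X\leftarrow X-\eta(g+Z)$ \Comment{regular round}
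  \State $Z\leftarrow Z+T\omega^2(I-W)X$, \ $\omega\leftarrow e^{(s-1)LT}\omega$
  \If{$\omega>\bar\omega$} \Comment{reset; never occurs if $A=0$}
   \State $X\leftarrow\bar X$, then run $h=\lfloor1/(\omega T)\rfloor$ rounds of local steps with $Z$ unchanged
   \State $Z\leftarrow Z+(hT)^{-1}(I-W)X$, \ $\omega\leftarrow\omega_0$
  \EndIf
 \EndFor
\EndFor
\State \textbf{Output:} the mean $\hat x$ of $\bar x$ over the starts of the regular rounds of stage $0$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis for Cooled GA-MSGD}

\begin{theorem}[Convergence]\label{thm:upper}
Under Assumption~\ref{assum:global}, let $2\le S\le M$ and $K\ge1$. Suppose that $A=0$ or $W=\one\one^\top/M$. There is a number $\Lambda\le(\kappa S/p)^C\exp(C\kappa S/(A+1))$ such that, for every $R\ge\Lambda$, Algorithm~\ref{alg:cooled} is an $(R,K,A)$-method and satisfies, on $\cP(D)$,
\[
\E F(\hat x)-F^*\le\frac{C\sigma^2}{\mu NS}+C\mu D^2e^{-R/\Lambda}.
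\]
\end{theorem}

\begin{corollary}[Tight Complexity]\label{cor:tight}
Let $\kappa\ge8$, $K\ge\kappa M^2$ and $S_0\le S\le cM$. The least $R$ for which some $(R,K,A)$-method has speedup $S$ on $\cP(D_N)$ satisfies
\[
\log R=\Theta\left(\frac{\kappa S}{A+1}+\log(\kappa S)\right).
\]
This order is attained on the complete network by GA-MSGD with at most $A$ averaging steps.
\end{corollary}

\begin{remark}
For $D>D_N$ the lower bound is unchanged, and the upper bound on $R$ gains a factor $1+\log(D/D_N)$. The corollary also shows that, with a number of rounds polynomial in $\kappa M$, linear speedup needs $\Theta(\kappa M/\log(\kappa M))$ averaging steps. Algorithm~\ref{alg:cooled} is meant to establish tightness, and we do not propose it for practical use.
\end{remark}

\section{Conclusion and Future Directions}

Dual updates suffice for optimal communication complexity, but they need exponentially many rounds to pool the samples of the clients. Our lower bounds assume deterministic local stepsizes shared by all clients, and communication that preserves the mean model. They do not cover Catalyst, server extrapolation, or the variant in \citep[Algorithm~2]{yang2024} whose coordinator has its own stepsize. The hard function also has no Lipschitz Hessian. It would be interesting to know whether adaptive local optimizers escape the exponential bound. The same question is open for dual momentum with time-varying parameters, where we only obtain $R\ge c\kappa S$.

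\appendix

\section{Proofs for the Lower Bounds}\label{app:lower}

By rescaling $x$ and $F$, we assume in this appendix that $\mu=1$ and $\sigma^2=N$. Then $L=\kappa$, $x^0=(-1,0)$, and speedup $S$ means error at most $1/S$.

Let $\Theta$ be the matrix with rows $\theta_m$. It may be random and independent of the noise, and expectations include it. Let $\xi_k$ be the noise at step $k$, and let $\cF_k$ be generated by $\Theta,\xi_0,\dots,\xi_{k-1}$. With $Z_k$ the dual variable used at step $k$, put $P_k=Z_k+\Theta$. A local step is then
\[
X_k\mapsto X_k-\eta_k\big(\nabla f(X_k)+P_k+\xi_k\big),\qquad \one^\top P_k=0,
\]
where $\nabla f$ acts row by row. The \emph{duration} of a set $I$ of steps is $\eta(I)=\sum_{k\in I}\eta_k$, and we write $\eta[i,k)=\sum_{i\le l<k}\eta_l$. Finally, $y_k=\frac1M\sum_m\E|x_{m,k}|_*$.

\subsection{Useful Lemmas}

\paragraph{Proof for Lemma~\ref{lem:hard}}
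\begin{proof}
Let $\Pi$ be the projection onto the cone $\{(r,z):\|z\|\le r\}$. It is the identity when $\|z\|\le r$ and zero when $\|z\|\le-r$. Otherwise $\Pi(r,z)=\frac{r+\|z\|}2(1,z/\|z\|)$. Hence the last two terms of \eqref{eq:hard} sum to $\|\Pi(au,bv)\|^2$. The function $\|\Pi(\cdot)\|^2$ is the squared distance to the polar cone, so it is convex with gradient $2\Pi$. Since $a\le b$, the smoothness constant of $f$ is at most $\mu+2b^2\le L/2$. The $z$-part of $\Pi(r,z)$ has norm at most $\|z\|$, which gives the bound on $\nabla_vf$. The formula for $\partial_uf$ follows from $(r+s)_++(r-s)_+=r+\max\{|r|,|s|\}$.
\end{proof}

\begin{lemma}\label{lem:window}
Suppose that a method has $\E f(\hat x)\le1/S$ on the hard instance, with $S\ge S_0$. Then there is an interval $I$ of steps with $1\le\eta(I)\le2$ such that, for $\bar y=C/\sqrt S$,
\begin{equation}\label{eq:window}
\sum_{k\in I}\eta_ky_k\le\bar y,\qquad\sum_{k\in I}\eta_k^2\le\frac{CM}{NS}.
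\end{equation}
In particular $S\le CM$. Call $k\in I$ \emph{good} if $y_k\le4\bar y$ and $\eta_k\le\bar\eta:=M/(N\sqrt S)$. The good steps have duration at least $1/2$.
\end{lemma}

\begin{proof}
Let $\Delta_k=-\E\bar u_k$. Communication preserves $\bar u$, and $\one^\top P_k=0$. Lemma~\ref{lem:hard} therefore gives
\[
\Delta_0=1,\qquad\Delta_{k+1}=(1-2\eta_k)\Delta_k+\eta_ky_k .
\]
Since $\eta_k\le1/8$, we have $1-2\eta_k\ge e^{-3\eta_k}$, and so
\begin{equation}\label{eq:bias}
\Delta_j\ge e^{-3\eta[0,j)}+\sum_{k<j}e^{-3\eta[k,j)}\eta_ky_k>0 .
\end{equation}
As $\E f(\hat x)\ge\frac12(\sum_jq_j\Delta_j)^2$, some $j$ has $\Delta_j\le\sqrt{2/S}$. For large $S_0$, \eqref{eq:bias} forces $\eta[0,j)\ge6$. Choose three consecutive intervals $I_-,I,I_+$, the last ending at step $j-1$, each of duration in $[1,2]$. By \eqref{eq:bias}, the sum of $\eta_ky_k$ over their union is at most $\bar y:=e^{18}\sqrt{2/S}$.

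There are thus $i\in I_-$ and $l\in I_+$ with $y_i,y_l\le\bar y$. Let $\bar\xi^u_k$ be the client average of the noise in the coordinate $u$. Then
\[
\sum_{i\le k<l}\eta_k\bar\xi_k^u=\bar u_i-\bar u_l-\sum_{i\le k<l}\frac{\eta_k}M\sum_m\partial_uf(x_{m,k}).
\]
Since $|\partial_uf(x)|\le3|x|_*$, the right side has expected absolute value at most $5\bar y$. The left side is a centered Gaussian with variance at least $\frac N{2M}\sum_{k\in I}\eta_k^2$. This proves \eqref{eq:window}. Cauchy--Schwarz gives $\sum_{k\in I}\eta_k^2\ge1/N$, so $S\le CM$.

By \eqref{eq:window}, the steps of $I$ with $y_k>4\bar y$ have duration at most $1/4$. Those with $\eta_k>\bar\eta$ have duration at most $CM/(NS\bar\eta)=C/\sqrt S\le1/4$.
\end{proof}

\begin{lemma}\label{lem:rounds}
In the setting of Lemma~\ref{lem:window}, the number $R_I$ of rounds that meet $I$ is at least $c\kappa S$.
\end{lemma}

\begin{proof}
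Put $R'=R_I+\kappa$. Assumption~\ref{assum:lower} gives $R'\le2N/M\le N$, and hence $\bar\eta\le2/(R'\sqrt S)\le1/(8R')$. Cut $I$ at the ends of rounds and after every $\lceil N/R'\rceil$ steps. This gives at most $2R'$ blocks, each inside one round and each with at most $2N/R'$ steps. In some block the good steps have duration at least $1/(4R')$. Let $k$ be its last good step. The block contains a latest step $i$ with $\eta[i,k)\ge1/(8R')$. Then
\[
\sum_{i<l<k}\eta_l\le\frac1{8\kappa},\qquad s^2:=N\sum_{i\le l<k}\eta_l^2\ge\frac1{128R'},
\]
where the second bound is Cauchy--Schwarz.

Fix a client. Let $\tilde x_l$, for $i\le l\le k$, be its trajectory from step $i$ with the noise removed. This trajectory is $\cF_i$-measurable. Gradient steps are nonexpansive and the noise is centered, so $\E\|x_l-\tilde x_l\|^2\le s^2$. Therefore $v_k=\tilde v_k-\gamma-e$, where $\gamma=\sum_{i\le l<k}\eta_l\xi_l^v$ and
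\[
\E\|e\|\le\sum_{i<l<k}\eta_l\,\frac\kappa2\,\E\|x_l-\tilde x_l\|\le\frac s{16}.
\]
The vector $\gamma$ is symmetric and independent of $\tilde v_k$, so $\E\|\tilde v_k-\gamma\|\ge\E\|\gamma\|\ge\E\|\gamma\|_1/\sqrt d=s/\sqrt\pi$. Thus $\E\|v_k\|\ge s/2$ for every client, and $4\bar y\ge y_k\ge c\sqrt{\kappa/R'}$. This means $R_I+\kappa\ge c\kappa S$, which proves the claim for large $S_0$.
\end{proof}

\subsection{Proofs for GA-MSGD}

We use three standard facts about the differential entropy $h$ of a square-integrable random vector $V\in\R^j$ \citep{cover2006}.
\begin{enumerate}
\item[(E1)] If $\gamma\sim\mathcal N(0,s^2I_j)$ is independent of $(V,V')$, then $e^{2h(V+\gamma\mid V')/j}\ge e^{2h(V\mid V')/j}+2\pi es^2$. This is the entropy power inequality. The conditional form follows by Jensen's inequality, since $t\mapsto\log(e^t+2\pi es^2)$ is convex.
\item[(E2)] $h(V)\le j\log(2e\,\E\|V\|_1/j)$.
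\item[(E3)] A measure-preserving Borel bijection preserves $h$. A Lipschitz map $\Phi$ with $\|\Phi(x)-\Phi(x')\|\ge\alpha\|x-x'\|$ satisfies $h(\Phi(V)\mid V')\ge h(V\mid V')+j\log\alpha$.
\end{enumerate}

In this subsection $d=1$, so the entries of $\xi_k$ are independent $\mathcal N(0,N/2)$ variables. We draw $\Theta$ uniformly from $\{\Theta\in\R^{M\times2}:\one^\top\Theta=0,\ \|\Theta\|_F^2\le M\}$. A matrix with zero column sums is identified with its first $M-1$ rows. Let $\sH_k=h(X_k,P_k)\in[-\infty,\infty)$.

\begin{lemma}[Entropy Production]\label{lem:production}
If $\sH_k$ is finite and step $k$ is not followed by a free update, then
\[
\sH_{k+1}\ge\sH_k-2M\kappa\eta_k+\frac M2\log\left(1+\frac{c\,\kappa N\eta_k^2}{y_k^2}\right).
\]
\end{lemma}

\begin{proof}
Let $X'=X_k-\eta_k\nabla f(X_k)$, and call its two columns $\mathbf u'$ and $\mathbf v'$. Fact (E3), with $\alpha=1-\eta_k\kappa/2\ge e^{-\kappa\eta_k}$, gives $h(X',P_k)\ge\sH_k-2M\kappa\eta_k$. By Lemma~\ref{lem:hard}, $\E\|\mathbf v'\|_1\le CMy_k/\sqrt\kappa$. Hence (E2) gives
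\[
e^{2h(\mathbf v'\mid\mathbf u',P_k)/M}\le e^{2h(\mathbf v')/M}\le Cy_k^2/\kappa .
\]
By (E1), adding the noise to $\mathbf v'$ raises the joint entropy by at least $\frac M2\log(1+c\kappa N\eta_k^2/y_k^2)$. Adding the independent noise to $\mathbf u'$ does not lower it. It remains to apply $(X,P)\mapsto(X-\eta_kP,P)$ and, at the end of a dual round, $(X,P)\mapsto(X,P+\phi_t(X))$. Both are Borel bijections, and both preserve Lebesgue measure by Fubini's theorem.
\end{proof}

\begin{lemma}[Entropy Storage]\label{lem:storage}
In the setting of Lemma~\ref{lem:window}, let $\cG$ be the set of good steps $k$ for which the same round contains an earlier good step $i$ with $\eta[i,k)\ge1/(8R)$. Then $|\sH_k|\le CM\log R$ for every $k\in\cG$.
\end{lemma}

\begin{proof}
For large $S_0$ we have $\bar y\le1$, and $R\ge\kappa\ge8$ by Lemma~\ref{lem:rounds}.

\emph{Upper bound.} The matrix $P_k=P_i$ is $\cF_i$-measurable, so
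\[
\eta[i,k)\,P_k=\E\Big[X_i-X_k-\sum_{i\le l<k}\eta_l\nabla f(X_l)\ \Big|\ \cF_i\Big].
\]
We have $\|x\|_1\le2|x|_*$ and $\|\nabla f(x)\|_1\le C\sqrt\kappa|x|_*$. Since $i$ and $k$ are good, \eqref{eq:window} gives the entrywise bounds $\E\|X_k\|_1\le CM$ and $\E\|P_k\|_1\le CMR\sqrt\kappa$. Now (E2) gives $\sH_k\le CM\log R$.

\emph{Lower bound.} We bound both terms of $\sH_k=h(P_k)+h(X_k\mid P_k)$. The stochastic gradient at step $l$ is $\nabla f(X_l)+\Theta+\xi_l$. By induction, $Z_k$ is a function of $O=(\Theta+\xi_l)_{l<N}$. Hence
\[
h(P_k)\ge h(P_k\mid O)=h(\Theta\mid O)=h(\Theta)-\mathrm I(\Theta;O).
\]
The mutual information is at most the expected Kullback--Leibler divergence of the law of $O$ given $\Theta$ from its law given $\Theta=0$. This equals $\E\|\Theta\|_F^2\le M$. The support of $\Theta$ is a Euclidean ball of radius $\sqrt M$ and dimension $2M-2$, so it contains a unit cube. Dropping the last row divides volumes by $M$. Thus $h(\Theta)\ge-\log M$, and $h(P_k)\ge-2M$.

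Let $j\ge i$ be the latest step with $\eta[j,k)\ge1/(8R)$. Then $\eta[j,k)\le2/\kappa$. For $j\le l\le k$, put $\nu_l=\exp(h(X_l\mid X_j,P_j)/M)$, so that $\nu_j=0$. Facts (E3) and (E1) give $\nu_{l+1}\ge e^{-2\kappa\eta_l}\nu_l+\pi eN\eta_l^2$. Therefore
\[
\nu_k\ge cN\sum_{j\le l<k}\eta_l^2\ge\frac{cN}{KR^2}=\frac cR .
\]
Since $P_k=P_j$, we obtain $h(X_k\mid P_k)\ge M\log\nu_k\ge-CM\log R$.
\end{proof}

\paragraph{Proof for Theorem~\ref{thm:lower}}
\begin{proof}
The error is at most $1/S$ for every $\Theta$, and hence on average over $\Theta$. Lemmas~\ref{lem:window} and \ref{lem:rounds} give $S\le CM$ and $R\ge c\kappa S$.

The free updates divide the run into at most $A+1$ epochs, each a union of rounds. Let $\cG'$ be $\cG$ with its last element in each epoch removed. In each round, the good steps outside $\cG$ have duration at most $1/(8R)+\bar\eta$. Since $R\bar\eta\le1/\sqrt S$,
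\[
\eta(\cG')\ge\frac12-\frac18-2R\bar\eta\ge\frac14,\qquad\text{and so}\qquad\sum_{k\in\cG'}\eta_k^2\ge\frac1{16N}.
\]
A good step has $y_k^2\le C/S$ and $\kappa SN\eta_k^2\le\kappa M^2/N\le1$. For such a step, the last term in Lemma~\ref{lem:production} is at least $cM\kappa SN\eta_k^2$. For other steps it is nonnegative.

In each epoch that meets $\cG$, sum Lemma~\ref{lem:production} from the first element of $\cG$ up to the last. By Lemma~\ref{lem:storage}, the entropy is finite at the start and changes by at most $CM\log R$. Adding over the epochs and using $\eta(I)\le2$, we get
\[
cM\kappa SN\sum_{k\in\cG'}\eta_k^2\le4M\kappa+CM(A+1)\log R .
\]
Thus $c\kappa S\le4\kappa+C(A+1)\log R$. For large $S_0$ the term $4\kappa$ is absorbed on the left.
\end{proof}

\paragraph{Proof for Corollary~\ref{cor:convex}}
\begin{proof}
In the original units, take $\mu=\sqrt2\sigma/(D\sqrt N)$. Then $D=D_N$ and $\kappa=LD\sqrt N/(\sqrt2\sigma)$, so Assumption~\ref{assum:lower} holds for large $N$. Also $(A+1)\log R\le\sqrt2\kappa$. By Theorem~\ref{thm:lower} the speedup is at most an absolute constant. The worst-case error is therefore at least $c\sigma^2/(\mu N)=c\sigma D/\sqrt{2N}$.
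\end{proof}

\subsection{Proofs for Acc-GA-MSGD}

We first show that Nesterov momentum in the dual never damps a disturbance of the models.

\begin{lemma}\label{lem:impulse}
For $\lambda\ge0$ and $\beta\in[0,1]$, define $\psi_j=\psi_j(\lambda)$ by
\[
\sum_{j\ge0}\psi_jw^j=\left(1-w+\frac{\lambda w(1+\beta-\beta w)}{(1-w)(1-\beta w)}\right)^{-1}.
\]
Then $\sum_{j<J}\psi_j^2\ge cJ$ for every $J\ge1$.
\end{lemma}

\begin{proof}
Since $\psi_0=1$, it suffices to prove that $2|\psi_s|+|\psi_{2s}|\ge2/27$ for all $s\ge1$. Let
\[
\chi(z)=(z-1)^2(z-\beta)+\lambda z\big((1+\beta)z-\beta\big).
\]
Each $\psi_j$ is a polynomial in $(\lambda,\beta)$. By continuity we may assume that $\lambda>0$, $0<\beta<1$, and that $\chi$ has distinct roots $z_0,z_1,z_2$. Partial fractions give
\[
\psi_j=\sum_{i=0}^2\alpha_iz_i^j,\qquad\alpha_i=\frac{(z_i-1)(z_i-\beta)}{\chi'(z_i)},\qquad\sum_i\alpha_i=1 .
\]
Since $\chi(\frac\beta{1+\beta})<0<\chi(\beta)$, we can take $z_0=r\in(\frac\beta{1+\beta},\beta)$. Then
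\[
\chi'(r)\ge(1-r)^2+2(1-r)(\beta-r)\ge3(1-r)(\beta-r),
\]
so $0<\alpha_0\le1/3$. Moreover $z_1z_2=\beta/r>1$.

Suppose that $z_1$ and $z_2$ are real. As $\chi>0$ on $[\beta,\infty)$, both are negative, say $z_1<z_2<0$. Then $|z_1|>1$ and $\alpha_1>0>\alpha_2$. Hence $|\psi_s|\ge(\alpha_1+\alpha_2)|z_1|^s-\alpha_0\ge1/3$.

Otherwise $z_2=\bar z_1$ and $|z_1|>1$. In this case
\[
1-2\,\mathrm{Re}(z_1^{-s})\,\psi_s+|z_1|^{-2s}\psi_{2s}=\alpha_0\,|1-(r/z_1)^s|^2,
\]
and it suffices to bound the right side by $25/27$. If $r^s\le2/3$, it is at most $\frac13(\frac53)^2=25/27$. If $r^s>2/3$, then $s(1-r)\le\log\frac32<\frac12$. Using $|1-(r/z_1)^s|\le s|z_1-r|$ and $\chi'(r)=|z_1-r|^2$, the right side is at most $s^2(1-r)(\beta-r)\le1/4$.
\end{proof}

\paragraph{Proof for Theorem~\ref{thm:fixed}}
\begin{proof}
Take $\Theta=0$ and $d=\lceil C\log(2MR)\rceil$. Suppose that $\E f(\hat x)\le1/S$ with $S\ge S_0$. We show that $S\le C$.

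The algorithm is an $(R,K,R)$-method, so Lemmas~\ref{lem:window} and \ref{lem:rounds} apply. All rounds have the same duration $T$, and $RT\ge1$. Since $(R_I-2)T\le2$, Lemma~\ref{lem:rounds} gives $\kappa T\le1$ for large $S_0$. The set $\cR$ of rounds contained in $I$ therefore has $|\cR|\ge1/(2T)$. By \eqref{eq:window} and $K\ge M$,
\[
\max_k\eta_k^2\le\frac{CM}{|\cR|NS}\le\frac{CT}{RS}\le\frac{CT^2}S,\qquad\text{so}\qquad\max_k\eta_k\le\frac T8 .
\]
Let $V_k\in\R^{M\times d}$ be the $v$-part of $X_k$, and let $V^t=V_{tK}$. For a random matrix $V$, write $[V]$ for the expected mean of the norms of its rows. Put $e_t=\sum_k\eta_k[V_k]$, where the sum is over round $t$. Then \eqref{eq:window} gives
\begin{equation}\label{eq:et}
\sum_{t\in\cR}e_t\le\frac C{\sqrt{\kappa S}} .
\end{equation}

\emph{Step 1: $[V^t]\le Ce_t/T$.} For a step $k$ of round $t$, let $T_k=\eta[tK,k)$. The steps with $T_k\le T/4$ have duration at least $T/4$, and so do those with $T_k\ge T/2$. Choose $k$ in the first group and $l$ in the second with $[V_k],[V_l]\le4e_t/T$. The dual variable cancels from $T_lV_k-T_kV_l$, and
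\[
(T_l-T_k)V^t=\E\Big[T_lV_k-T_kV_l+T_l\!\!\sum_{tK\le i<k}\!\!\eta_i\nabla_vf(X_i)-T_k\!\!\sum_{tK\le i<l}\!\!\eta_i\nabla_vf(X_i)\ \Big|\ \cF_{tK}\Big].
\]
By Lemma~\ref{lem:hard}, $[V^t]\le4(8e_t/T+\kappa e_t)\le Ce_t/T$.

\emph{Step 2: a linear representation.} Let $Z^t$ be the $v$-part of the dual variable in round $t$. Then
\[
V^{t+1}=V^t-TZ^t-E^t-\varsigma\gamma^t .
\]
Here $E^t=\sum_k\eta_k\nabla_vf(X_k)$ satisfies $[E^t]\le\kappa e_t$. The matrices $\gamma^t$ are independent, with independent $\mathcal N(0,1/d)$ entries, and $\varsigma^2=\frac N2\sum_{k<K}\eta_k^2\ge RT^2/2\ge T/2$.

On an eigenspace of $T\tau(I-W)$ with eigenvalue $\lambda$, the recursion \eqref{eq:acc} maps the sequence $(V^t)$ to $(TZ^t)$ with transfer function $\lambda(1+\beta-\beta w)/((1-w)(1-\beta w))$, where $w$ is the delay. Let $\Psi_j=\psi_j(T\tau(I-W))$ and $J=\lceil1/(\kappa T)\rceil$. By linearity,
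\[
V^{t+J}=\Xi-\sum_{j<J}\Psi_j\big(E^{t+J-1-j}+\varsigma\gamma^{t+J-1-j}\big),
\]
where $\Xi$ is $\cF_{tK}$-measurable. Lemma~\ref{lem:impulse} gives $\Sigma:=\sum_{j<J}\Psi_j^2\succeq cJ\cdot I$. The symmetric matrices $O_j=\Sigma^{-1/2}\Psi_j$ satisfy $\sum_jO_j^2=I$. Hence $\gamma=\sum_jO_j\gamma^{t+J-1-j}$ has independent $\mathcal N(0,1/d)$ entries, is independent of $\Xi$, and satisfies
\begin{equation}\label{eq:linear}
\varsigma\gamma=\Sigma^{-1/2}\Xi-\Sigma^{-1/2}V^{t+J}-\sum_{j<J}O_jE^{t+J-1-j}.
\end{equation}

\emph{Step 3: testing against the noise.} Let $o_{j,m}=\sqrt{(O_j^2)_{mm}}$. Then $\sum_jo_{j,m}\le\sqrt J$ for every $m$. Let $\mathcal E$ be the event that $\|\gamma\|_F^2\ge M/2$ and that, for all $j$ and $m$,
\[
\|(O_j\gamma)_m\|\le2o_{j,m},\qquad\|(\Sigma^{-1/2}\gamma)_m\|\le2\sqrt{(\Sigma^{-1})_{mm}} .
\]
Each of these conditions fails with probability at most $e^{-cd}$, by chi-square concentration. Since $J\le2/(\kappa T)\le1/(4T)\le R$, our choice of $d$ gives $\Pr(\mathcal E)\ge1/2$. The event is invariant under $\gamma\mapsto-\gamma$. So when we take the inner product of \eqref{eq:linear} with $\gamma1_{\mathcal E}$ and then the expectation, the term with $\Xi$ vanishes. This leaves
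\[
\frac\varsigma4\le\frac C{\sqrt J}[V^{t+J}]+\frac2M\sum_{j,m}o_{j,m}\,\E\|E_m^{t+J-1-j}\| .
\]
Sum this over all $t$ with $t,t+J\in\cR$. There are at least $1/(4T)$ such $t$. By Step~1 and \eqref{eq:et},
\[
\frac c{\sqrt T}\le\frac\varsigma{16T}\le C\Big(\frac1{T\sqrt J}+\kappa\sqrt J\Big)\sum_{t\in\cR}e_t\le\frac C{\sqrt{TS}} .
\]
Hence $S\le C$.
\end{proof}

\section{Proofs for the Upper Bounds}

We may assume that $A\le\kappa S$. Otherwise we replace $A$ by $\lfloor\kappa S\rfloor$, which only affects the constants in Theorem~\ref{thm:upper}. For sufficiently large absolute constants $B$ and $C_1$, the parameters are
\begin{equation}\label{eq:params}
\begin{gathered}
Q=\frac{C_1(\kappa S)^3}p\,e^{2B\kappa S/(A+1)},\qquad\omega_0=\mu Q^2,\qquad\bar\omega=\omega_0\,e^{2B\kappa S/(A+1)},\\
\Lambda=16BQ^8,\qquad J=\lfloor R/\Lambda\rfloor,\qquad R_i=\Big\lceil\frac R{16}\Big(2^{-i}+\frac1J\Big)\Big\rceil .
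\end{gathered}
\end{equation}
From now on $\mu=1$ and $x^*=0$. Matrix norms and inner products are normalized so that $\|X\|^2=\frac1M\sum_m\|x_m\|^2$. Every stage has $T\le Q^{-8}$. A regular round at most doubles $\omega$, so $Q^2\le\omega\le2\bar\omega\le Q^3$ throughout.

\subsection{Useful Lemmas}

Let $P$ be the sum of $Z$ and the matrix with rows $\nabla F_m(0)$. Its columns sum to zero, so $P=\omega UY$ for a unique $Y$ with $\one^\top Y=0$. The state is $w=(X,Y)$. Put $\Gamma=\langle X,G(X)\rangle$. Strong convexity and cocoercivity give $\Gamma\ge\|X\|^2$ and $\Gamma\ge\|G(X)\|^2/\kappa$. In a stage with parameter $s$, let $\rho=(s-1)\kappa$ and $\lambda=\rho/s\le\kappa$. Define
\begin{align*}
\Phi_0(w)&=\|\bar X\|^2+\tfrac1s\big(\|X_\perp\|^2+\|Y\|^2\big),\\
\Phi(w)&=\Phi_0(w)+\frac{1/2-2\lambda}\omega\,\langle X,U^\dagger Y\rangle,\\
\cD(w)&=\Gamma+\|Y\|^2+\lambda\|X_\perp\|^2 .
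\end{align*}
Since $\|U^\dagger\|_{\mathrm{op}}\le p^{-1/2}$, we have
\begin{equation}\label{eq:equiv}
\|w\|^2/S\le\Phi_0\le\|w\|^2\le\cD,\qquad|\Phi-\Phi_0|\le\Phi_0/Q .
\end{equation}
In the next two lemmas, expectations are conditional on the past, and $\Phi^+$ is evaluated at the new state with the new $\omega$. The constants in these lemmas do not depend on $B$ or $C_1$.

\begin{lemma}\label{lem:regular}
A regular round satisfies $\E\Phi^+\le\Phi-\frac T4\cD+CT\eta\sigma^2/s$.
\end{lemma}

\begin{proof}
Let $\mathbf b(w)$ be the right side of \eqref{eq:ode}, and write $G=G(X)$. The terms with $\omega$ cancel in the derivative of $\Phi_0$ along $\mathbf b$, so
\[
\langle\nabla\Phi_0,\mathbf b\rangle=-2\Gamma+2(1-\tfrac1s)\langle X_\perp,G\rangle-2\lambda\|Y\|^2\le-\Gamma+\lambda\|X_\perp\|^2-2\lambda\|Y\|^2 .
\]
The derivative of $\langle X,U^\dagger Y\rangle$ along $\mathbf b$ is $\omega(\|X_\perp\|^2-\|Y\|^2)-\langle G+\rho X,U^\dagger Y\rangle$. Since $\kappa^2S/(\omega\sqrt p)\le1/Q$, we obtain
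\begin{equation}\label{eq:drift}
\langle\nabla\Phi,\mathbf b\rangle\le-\Gamma+(\tfrac12-\lambda)\|X_\perp\|^2-\tfrac12\|Y\|^2+\frac CQ\|w\|^2\le-\frac\cD2+\frac CQ\|w\|^2 .
\end{equation}

We now bound the discretization error. Let $\epsilon=\omega T$ and $\varsigma^2=\eta T\sigma^2$. Note that $\kappa,\rho\le\omega$ and $S\epsilon^2\le T/Q$. Let $X_0=X,X_1,\dots,X_K=X^+$ be the local iterates, and let $\delta=\max_k(\E\|X_k-X\|^2)^{1/2}$. Summing the local steps gives $\delta\le T\kappa(\|X\|+\delta)+\sqrt2\epsilon\|Y\|+\varsigma$. Hence
\begin{equation}\label{eq:deviation}
\delta\le C(\epsilon\|w\|+\varsigma).
\end{equation}
The dual update reads $Y^+=e^{-\rho T}(Y+\epsilon UX^+)$. Let $\xi$ be $\eta$ times the sum of the gradient noise in the round. Then \eqref{eq:deviation} gives
\[
w^+=w+T\mathbf b(w)-(\xi,0)+r,\qquad(\E\|r\|^2)^{1/2}\le C\epsilon(\epsilon\|w\|+\varsigma).
\]
We have $\E\xi=0$. Independence across clients and $s\le M$ give $\E\Phi(\xi,0)\le\varsigma^2(1/M+1/s)\le2\varsigma^2/s$. By \eqref{eq:equiv}, $\Phi$ is a positive quadratic form of norm at most $2$. Also $\|T\mathbf b\|\le C\epsilon\|w\|$. Expanding $\Phi$, and using $\epsilon\|w\|\varsigma\le s\epsilon^2\|w\|^2+\varsigma^2/s$, we get
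\[
\E\Phi(w^+)\le\Phi(w)+T\langle\nabla\Phi,\mathbf b\rangle+CS\epsilon^2\|w\|^2+C\varsigma^2/s .
\]
Updating $\omega$ in the cross term changes $\Phi(w^+)$ by at most $CT\|w^+\|^2/Q$, and $\E\|w^+\|^2\le C(\|w\|^2+\varsigma^2)$. Together with \eqref{eq:drift}, this yields
\[
\E\Phi^+\le\Phi-\frac T2\cD+\frac{CT}Q\|w\|^2+\frac{C\varsigma^2}s .
\]
The claim follows because $\|w\|^2\le\cD$ and $Q\ge C_1$ is large.
\end{proof}

\begin{lemma}\label{lem:reset}
If $W=\one\one^\top/M$, a reset satisfies $\E\Phi^+\le\Phi+\frac C{\kappa S}\big(\Phi+\eta\sigma^2/s\big)$.
\end{lemma}

\begin{proof}
Here $P=\omega Y$. The reset has duration $T'=hT\in[\frac1{2\omega},\frac1\omega]$. Let $E$ be $\eta$ times the sum of $G(X_k)$ and the noise over its local steps. Then
\[
X^+=\bar X-T'\omega Y-E,\qquad P^+=P+X_\perp^+/T'=-E_\perp/T' .
\]
The argument for \eqref{eq:deviation} applies with $T'$ in place of $T$, since $\kappa T'\le1/2$. It gives $\E\|E\|^2\le C(\kappa^2T'^2\|w\|^2+\eta T'\sigma^2)$. Thus $w^+=w'+e$, where $w'=(\bar X-T'\omega Y,0)$ and $e=-(E,E_\perp/(T'\omega_0))$. We have $\Phi_0(w')\le\Phi_0(w)$ and
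\[
\E\|e\|^2\le\frac{C(\kappa^2\|w\|^2+\omega\eta\sigma^2)}{\omega_0^2}\le\frac{C\kappa^2\|w\|^2}{Q^4}+\frac{C\eta\sigma^2}Q .
\]
Young's inequality gives $\Phi_0(w^+)\le(1+\frac1{\kappa S})\Phi_0(w)+2\kappa S\|e\|^2$. The claim follows from \eqref{eq:equiv} and $Q\ge(\kappa S)^3$.
\end{proof}

\subsection{Proofs for Cooled GA-MSGD}

\paragraph{Proof for Theorem~\ref{thm:upper}}
\begin{proof}
We first count the rounds. Write $s_i$ and $\eta_i$ for the parameters of stage $i$. Its regular rounds have total duration $B$. So all regular rounds together raise $\log\omega$ by $B\kappa\sum_i(s_i-1)\le2B\kappa S$. Each reset follows an increase of more than $2B\kappa S/(A+1)$, and hence there are at most $A$ resets. The averaging is performed in the communication that ends the preceding regular round, and these are the only free rounds. The resets have total duration at most $\kappa S/Q^2\le B$, so stage $i$ uses at most $2R_i$ rounds. Since $\sum_iR_i\le R/2$, at most $R$ rounds are used. We fill the remaining ones with zero stepsizes.

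Let $a_i$ be the value of $\E\Phi_0$ at the end of stage $i$. Let $a_J$ be the initial value of $\|w\|^2$. Then $a_J\le D^2$, because $\omega_0\sqrt p\ge\kappa$. Passing to the next stage does not decrease $s$, so it does not increase $\Phi_0$.

By Lemma~\ref{lem:regular} and $\cD\ge\Phi/2$, a regular round multiplies $\E\Phi$ by at most $1-T/8$ and adds at most $CT\eta\sigma^2/s$. By Lemma~\ref{lem:reset}, the at most $\kappa S$ resets together multiply it by at most an absolute constant, and add at most $C\eta\sigma^2/s$. Therefore
\[
a_i\le Ce^{-B/8}a_{i+1}+C\eta_i\sigma^2/s_i .
\]
Fix $B$ so that $Ce^{-B/8}\le1/8$. Since $\eta_i\le16B\,2^i/N$ and $s_i\ge2^{-i}S$, we have $a_i\le a_{i+1}/8+C4^i\sigma^2/(NS)$. Iterating,
\[
a_1\le8^{1-J}D^2+\frac{C\sigma^2}{NS}.
\]

The same estimates show that $\E\Phi\le C(a_1+\sigma^2/(NS))$ throughout stage $0$. Summing Lemmas~\ref{lem:regular} and \ref{lem:reset} over this stage gives
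\begin{equation}\label{eq:dissipation}
\frac1{R_0}\sum_t\E\cD(w^t)\le C\Big(a_1+\frac{\sigma^2}{NS}\Big),
\end{equation}
where $w^t$ ranges over the states at the starts of its regular rounds.

It remains to bound the objective by $\cD$. Let $H_m(x)=F_m(x)-F_m(0)-\langle\nabla F_m(0),x\rangle$. By smoothness and convexity,
\[
H_m(\bar x)\le\langle\nabla H_m(x_m),x_m\rangle+\langle\nabla H_m(x_m),\bar x-x_m\rangle+\tfrac\kappa2\|\bar x-x_m\|^2 .
\]
Averaging over $m$ and using $\|G\|^2\le\kappa\Gamma$ gives $F(\bar x)-F^*\le\frac32\Gamma+\kappa\|X_\perp\|^2$. In stage $0$ we have $s=S\ge2$, so $\lambda\ge\kappa/2$ and the right side is at most $2\cD$. The theorem follows from \eqref{eq:dissipation}, Jensen's inequality and $8^{-J}\le8e^{-R/\Lambda}$.
\end{proof}

\paragraph{Proof for Corollary~\ref{cor:tight}}
\begin{proof}
Since $K\ge\kappa M^2$, Assumption~\ref{assum:lower} holds for every $R$, and Theorem~\ref{thm:lower} gives the lower bound. For the upper bound, apply Theorem~\ref{thm:upper} with $p=1$, target $S'=CS\le M$, and $R=\lceil\Lambda\log S'\rceil$. As $\mu D_N^2=2\sigma^2/(\mu N)$, the error is at most $\sigma^2/(\mu NS)$ when the constant in $S'$ is large enough.
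\end{proof}

\end{document}
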